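# A separation principle for plug-and-play fault-tolerant control of large-scale systems with bounded uncertainties

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

We ask whether a controller that tolerates the unplugging of subsystems can be made to tolerate their faults without being redesigned. We consider discrete-time networks of $M$ subsystems with bounded disturbances and noisy measurements of the full state. The dynamics must be within $c$ of affine maps with bounded gains on the sets of states compatible with the measurements ($c=0$ for linear systems).

For every $\varepsilon>0$ we construct a distributed supervisor whose only action is unplugging. Under arbitrary faults, it ensures that the data seen by the controller could have come from a fault-free network whose disturbance bound is larger by $2c+\varepsilon$. Every controller that is safe with this margin under arbitrary plugging operations therefore remains feasible and meets its input constraints. Healthy subsystems meet their state constraints up to a tolerance set by the measurement error and by $c$.

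Nothing is unplugged in the absence of faults. On graphs of bounded degree, if the units singled out by the supervisor are repaired, the number of temporary disconnections of healthy subsystems per failure is bounded independently of $M$. The diagnosers are assumed reliable and, for fixed $\varepsilon$, use $O(\log M)$ communication rounds per sample. Examples show that logarithmically many rounds can be necessary, and that with margin exactly $2c$ one fault can force $M/6$ disconnections.

## 1 Introduction

Plug-and-Play (PnP) control aims at Large-Scale Systems (LSSs) that keep satisfying their constraints when subsystems join or leave [2]. Riverso, Boem, Ferrari-Trecate and Parisini [1] proposed to turn this property into fault tolerance. In their architecture, a distributed Fault Detection (FD) layer monitors subsystems governed by Model Predictive Control (MPC), and a subsystem is unplugged when its residual crosses a threshold.

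The closed-loop theorem of [1] concerns the model without faults, and faults below the threshold can act for an unlimited time. Boem, Gallo, Raimondo and Parisini [3] obtained constraint satisfaction after modelled faults by designing a particular tube-based MPC scheme together with set-based diagnosis. Fault-hiding methods [4] keep the nominal controller, but need a model of the faulty plant. Model invalidation [5] tests consistency with the healthy model exactly, by a centralized computation. Runtime validation [6] transfers a safety proof from a model to a plant as long as a monitor is satisfied, and then calls a fallback controller. Neither bounds the part of a network that must be given up when the test fails.

This leaves open the question behind [1]: is tolerance to unplugging enough for tolerance to arbitrary faults, whatever the controller?

Testing each transition separately is not sufficient in general. It lets through persistent faults comparable to the measurement error, which may be much larger than the disturbances the controller can reject. More sensitive tests combine data from many subsystems and instants, and this creates two difficulties. Such a test does not identify the culprit, so one faulty subsystem might cause healthy ones to be removed indefinitely. Moreover, a fault may become visible only after it has spread, and unplugging cannot undo its past effects.

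### Novelties

We answer the question positively for the class of systems in Assumption 1.

1. A distributed supervisor makes arbitrary faults look like unplugging operations plus a disturbance of size $2c+\varepsilon$ (Theorem 1). It uses no fault model and no knowledge of the control law, and it needs no stability or small-gain assumption.
2. On every graph of bounded degree, and over an infinite horizon, the loss of healthy subsystems is at most proportional to the number of failures, counted as in Section 3.3. The constant does not depend on $M$.
3. Control and diagnosis can therefore be designed separately: any PnP controller with the stated margin becomes fault tolerant (Theorem 2).
4. The margin $2c$ is a sharp threshold, and the loss per failure must be exponential in $1/\varepsilon$ in the worst case (Theorem 3). The logarithmic growth of the affected radius with the number of failures, and of the communication with $M$, is also unavoidable (Theorem 4).

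The idea of reducing arbitrary failures to stopping failures comes from distributed computing [7, 8]. Our inner iteration is the multiplicative-weights method for linear inequalities [9, 10]. Local approximation of linear programs is studied in [11], and limiting weights to withstand corrupted data is the idea of smooth boosting [12]. The new ingredients are a rule for accumulating blame over time and the construction of a single healthy explanation of the entire closed-loop history.

Section 2 defines the system and Section 3 the FD architecture. Section 4 treats detectability and Section 5 reconfiguration. Section 6 gives the lower bounds and Section 7 concludes.

**Notation.** Absolute values and inequalities of vectors and matrices are componentwise. A scalar added to or compared with a vector acts on every component. Logarithms are natural unless a base is shown. The oscillation of a function on a set is its maximum minus its minimum. The distance to the empty set is $\infty$.

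## 2 System definition

The LSS consists of subsystems $i\in\mathcal M=\{1,\dots,M\}$, with states $x_i\in\mathbb R^{n_i}$, $n_i\le n$, and sets of parents $\mathcal N_i$. We write $\operatorname{dist}$ for the distance in the undirected graph joining each subsystem to its parents, whether or not they are plugged in.

At time $t$, measurements are taken first. A supervisor then fixes the set $S(t)$ of plugged subsystems, with $S(-1)=\emptyset$. Finally the controller chooses $u_i(t)$ for $i\in S(t)$. For $i\in S(t-1)$, the *transition* $(i,t)$ is

$$
x_i(t)=f_{i,t}(x(t-1))+w_i(t)+\phi_i(t). \tag{1}
$$

The map $f_{i,t}$ is known to subsystem $i$. It incorporates the input $u_i(t-1)$ and depends only on the states $x_j(t-1)$ with

$$j\in J_{i,t}=(\mathcal N_i\cup\{i\})\cap S(t-1).$$

The term $w_i$ is a disturbance and $\phi_i$ is an arbitrary fault signal.

The measurement is $y_i(t)=x_i(t)+\varrho_i(t)$, and a sound sensor has $|\varrho_i(t)|\le\bar\varrho_i$. We put

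$$\mathbb Y_i(t)=\{\xi:\ |y_i(t)-\xi|\le\bar\varrho_i\}.$$

A subsystem entering at time $t$, that is $i\in S(t)\setminus S(t-1)$, is expected to start in a closed convex set $\mathbb X_i^0$. In that case $\mathbb Y_i(t)$ is intersected with $\mathbb X_i^0$, and entry requires the intersection to be nonempty.

**Assumption 1.** There are constants $c\ge0$, $\Phi>0$ and $\Phi_c\in[0,\Phi]$ such that (I)–(III) hold for every transition.

(I) $|w_i(t)|\le\bar w_i$, with $\bar w_i$ known.

(II) Subsystem $i$ knows an affine map $a_{i,t}(\xi)=a^0_{i,t}+\sum_{j\in J_{i,t}}A_{ij}(t)\xi_j$ such that $|f_{i,t}-a_{i,t}|\le c$ on $\prod_{j\in J_{i,t}}\mathbb Y_j(t-1)$.

(III) The gains satisfy

$$
2\bar\varrho_i+2\sum_{j\in J_{i,t}}|A_{ij}(t)|\bar\varrho_j\le\Phi,\qquad 2\sum_{j\in J_{i,t}\setminus\{i\}}|A_{ij}(t)|\bar\varrho_j\le\Phi_c .
$$

(IV) Diagnosers, their communication links and the unplugging devices do not fail. Diagnosers keep running while their subsystem is unplugged, and they complete their exchanges before $S(t)$ is fixed.

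**Remark 1.** Linear networks have $c=0$. If the first and second derivatives of the dynamics are uniformly bounded, Taylor's formula gives $c=O(\bar\varrho^{\,2})$ and $\Phi=O(\bar\varrho)$, where $\bar\varrho$ is the largest measurement error. The nonlinearities need not be matched.

**Definition 1.** Transition $(i,t)$ is *healthy* if $\phi_i(t)=0$, $x_i(t)\in\mathbb Y_i(t)$ and $x_j(t-1)\in\mathbb Y_j(t-1)$ for all $j\in J_{i,t}$. Otherwise it is *faulty*.

Sensor faults are thus allowed. They count against the subsystem concerned and against its children.

**Definition 2.** For $\mu\ge0$, a *$\mu$-run* is a run with $\phi\equiv0$, with every state in its set $\mathbb Y_i(t)$, and with the disturbance bounds $\bar w_i$ replaced by $\bar w_i+\mu$. A $0$-run is called *fault-free*.

The *record* at time $t$ consists of the sets $S(\tau)$ and the measurements $y_i(\tau)$, $i\in S(\tau)$, for $\tau\le t$, together with the inputs applied before $t$. It is *$\mu$-consistent* if it is the record of some $\mu$-run. Equivalently, there are $\xi_i(\tau)\in\mathbb Y_i(\tau)$, $i\in S(\tau)$, such that

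$$
|\xi_i(\tau)-f_{i,\tau}(\xi(\tau-1))|\le\bar w_i+\mu\qquad\text{for all }\tau\le t,\ i\in S(\tau-1)\cap S(\tau). \tag{2}
$$

We call $\xi$ an *explanation* of the record.

An explanation must account for a faulty subsystem during all the time it was plugged in. Unplugging it at time $t$ keeps only its latest transition out of the record.

## 3 The Fault Detection Architecture

Fix $\varepsilon\in(0,\Phi/2]$. This is no restriction, since $\Phi$ may be increased. Put

$$
\kappa=\Phi/\varepsilon,\qquad \kappa_c=\max\{1,\Phi_c/\varepsilon\},\qquad \theta_0=\Big(1+\frac1{8\kappa}\Big)^{-1},\qquad\theta=\Big(1+\frac1{8\kappa_c}\Big)^{-1}.
$$

Then $8/9\le\theta\le\theta_0$, $\theta_0\le e^{-1/(9\kappa)}$ and $\theta\le e^{-1/(9\kappa_c)}$.

Let $\Gamma$ be an upper bound on $\max_i\sum_j\theta^{\operatorname{dist}(i,j)/2}$. One can always take $\Gamma=M$. If the balls of the graph grow at most polynomially with their radius, $\Gamma$ can be taken independent of $M$. The remaining parameters are

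$$
W=\lceil18\kappa\log(20\kappa)\rceil,\qquad R=\lceil9\kappa_c\log(2W)\rceil,\qquad L=\lceil18\kappa_c\log(96\kappa\Gamma)\rceil,
$$

$$
\eta=\frac1{16\kappa},\qquad q_0=\frac1{1024\,\kappa^2nW\Gamma},\qquad T=\lceil128\kappa^2\log(2/q_0)\rceil .
$$

Since $2W\le(20\kappa)^2$, they satisfy

$$
2\theta_0^W\le 1/W,\qquad 2\theta^R\le1/W,\qquad\theta^{L/2}\le1/(96\kappa\Gamma). \tag{3}
$$

The window length $W=O(\kappa\log\kappa)$ and the quarantine radius $R=O(\kappa_c\log\kappa)$ do not depend on the graph.

### 3.1 The local tests

A *site* is a pair $b=(j,\tau)$. It is owned by subsystem $j$ and carries a variable $\xi_b\in\mathbb Y_b:=\mathbb Y_j(\tau)$. For each component $l$ and each sign, transition $(i,\tau)$ gives a *test*

$$
v_\alpha(\xi)=\pm\big[\xi_i(\tau)-a_{i,\tau}(\xi(\tau-1))\big]_l-\bar w_{i,l}-c ,
$$

owned by subsystem $i$. The tests of a healthy transition are nonpositive at the true states.

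Write $v_\alpha$ as a constant plus $\sum_bv_{\alpha b}(\xi_b)$ with $v_{\alpha b}$ linear, and let $o_{\alpha b}$ be the oscillation of $v_{\alpha b}$ on $\mathbb Y_b$. By Assumption 1(III),

$$
\sum_bo_{\alpha b}\le\Phi,\qquad\sum_{b\text{ not owned by }i}o_{\alpha b}\le\Phi_c. \tag{4}
$$

Each diagnoser keeps a store of tests and a counter $s_i$, initially zero. Algorithm 1 describes one sampling instant.

---

**Algorithm 1.** Diagnosis and reconfiguration at time $t$

(I) *Screening.* Discard the tests of times $\tau\le t-W$. Each $i\in S(t-1)$ forms the tests of transition $(i,t)$. If one of them is positive on all of $\prod_b\mathbb Y_b$, then $i$ is *rejected*. Otherwise $i$ stores those that are positive somewhere on this product.

(II) *Weighting.* Set $q^0_\alpha=q_0$ for every stored test and $Q_i=0$ for every $i$. For $r=0,\dots,T-1$:

- the owner of each site $b$ chooses a minimizer $\xi_b^r$ of $\sum_\alpha q^r_\alpha v_{\alpha b}$ on $\mathbb Y_b$;
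- each $i$ adds the weights $q_\alpha^r$ of its tests to $Q_i$;
- if now $Q_i\ge1$, it sets $q_\alpha^{r+1}=0$ for its tests, and otherwise it sets

$$q_\alpha^{r+1}=q_\alpha^r(1+\eta g_\alpha^r),\qquad g_\alpha^r=\big(v_\alpha(\xi^r)-\varepsilon/4\big)/\Phi .$$

(III) *Blame.* Let $B(t)=\{i:Q_i\ge1\}$. Put $\sigma_i(t)=\theta^{\operatorname{dist}(i,B(t))}Q_i$ if $\operatorname{dist}(i,B(t))\le L$, and $\sigma_i(t)=0$ otherwise. Add $\sigma_i(t)$ to $s_i$. If $s_i\ge1$, then $i$ is *convicted*: it erases its stored tests and resets $s_i$ to zero.

(IV) *Reconfiguration.* Every subsystem within distance $R$ of one convicted at time $t$ is *quarantined* at times $t,\dots,t+W-1$. The set $S(t)$ consists of the subsystems requested by the operator, except those rejected or quarantined at time $t$. Subsystems outside $S(t)$ discard their tests of time $t$.

---

### 3.2 Convergence of the weighting step

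A stored test takes both a nonpositive and a positive value, so $|v_\alpha|\le\Phi$ by (4). Hence $-9/8\le g_\alpha^r\le1$.

**Proposition 1.** *At the end of Step (II), $Q_i<3$ for all $i$. The average $\zeta=\frac1T\sum_r\xi^r$ satisfies $v_\alpha(\zeta)\le\varepsilon/2$ for every stored test whose owner is not in $B(t)$.*

*Proof.* The first increment of $Q_i$ is at most $2nWq_0<1$. Each later increment is at most $1+\eta$ times the previous one, and increments stop once $Q_i\ge1$. Thus $Q_i<3$.

If the owner of $\alpha$ is not in $B(t)$, then $q_\alpha^T<2$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get

$$\log(2/q_0)\ge\eta\sum_rg_\alpha^r-2\eta^2T.$$

The average of the $g_\alpha^r$ is therefore at most $2\eta+\log(2/q_0)/(\eta T)\le1/(4\kappa)$. Since $v_\alpha$ is affine, $v_\alpha(\zeta)\le\varepsilon/4+\Phi/(4\kappa)=\varepsilon/2$. ∎

### 3.3 The allocation of blame

Let $F(t)$ be the set of subsystems that hold a test of a faulty transition during Step (II). The next result shows that a fixed share of the blame always falls on $F(t)$.

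**Proposition 2.** *For every nonempty $B\subseteq\mathcal M$, with $\psi_i=\theta^{\operatorname{dist}(i,B)}$,*

$$
\sum_i\psi_iQ_i\le8\kappa\sum_{i\in F(t)}\psi_iQ_i+\frac{|B|}4. \tag{5}
$$

*Moreover,*

$$
|B(t)|\le\sum_i\sigma_i(t)\le16\kappa\sum_{i\in F(t)}\sigma_i(t). \tag{6}
$$

*Proof.* Let $\tilde x_b$ be the true state if it lies in $\mathbb Y_b$, and any point of $\mathbb Y_b$ otherwise. Then $v_\alpha(\tilde x)\le0$ for the tests of healthy transitions, and $v_\alpha(\tilde x)\le\Phi$ for all stored tests.

Give each test and site the value of $\psi$ at its owner. If site $b$ occurs in test $\alpha$, then $|\psi_\alpha-\psi_b|\le\psi_\alpha/(8\kappa_c)$, and the difference vanishes if they have the same owner. Put $\Delta_{\alpha b}=v_{\alpha b}(\xi_b^r)-v_{\alpha b}(\tilde x_b)$. The choice of $\xi_b^r$ gives $\sum_\alpha q_\alpha^r\Delta_{\alpha b}\le0$ for every $b$. By (4),

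$$
\begin{aligned}
\sum_\alpha\psi_\alpha q_\alpha^r\big(v_\alpha(\xi^r)-v_\alpha(\tilde x)\big)
&=\sum_b\psi_b\sum_\alpha q^r_\alpha\Delta_{\alpha b}+\sum_\alpha q^r_\alpha\sum_b(\psi_\alpha-\psi_b)\Delta_{\alpha b}\\
&\le\frac\varepsilon8\sum_\alpha\psi_\alpha q_\alpha^r .
\end{aligned}
$$

Consequently

$$
\sum_\alpha\psi_\alpha q_\alpha^rg_\alpha^r\le\sum_{\alpha\text{ owned by }F(t)}\psi_\alpha q_\alpha^r-\frac1{8\kappa}\sum_\alpha\psi_\alpha q_\alpha^r .
$$

In both cases of the update, $q_\alpha^{r+1}\le q_\alpha^r(1+\eta g_\alpha^r)$. Summing over $r$ gives

$$
0\le\sum_\alpha\psi_\alpha q_\alpha^T\le2nWq_0\sum_i\psi_i+\eta\sum_{i\in F(t)}\psi_iQ_i-\frac\eta{8\kappa}\sum_i\psi_iQ_i .
$$

Since $\sum_i\psi_i\le|B|\Gamma$ and $(8\kappa/\eta)\,2nWq_0=1/(4\Gamma)$, this proves (5).

If $B(t)=\emptyset$, all terms of (6) vanish. Otherwise take $B=B(t)$. The first inequality holds because $\sigma_i(t)=Q_i\ge1$ on $B$. By (3),

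$$\sum_{\operatorname{dist}(i,B)>L}\psi_iQ_i\le3\theta^{L/2}|B|\Gamma\le\frac{|B|}{32\kappa}.$$

Hence (5) yields $\sum_i\sigma_i(t)\le8\kappa\sum_{i\in F(t)}\sigma_i(t)+|B|/2$. The last term is at most half of the left-hand side, and (6) follows. ∎

The convictions of a subsystem divide its time axis into *service periods*, each conviction closing one period. Let $k$ be the total number of service periods that contain a faulty transition up to the current time.

Suppose that a convicted subsystem and the sensors of its parents are repaired before it is reconnected. Then a process failure contributes at most $1$ to $k$, however long it lasts. On a graph of maximum degree $d$, a sensor failure contributes at most $d+1$.

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold and let Algorithm 1 be used. For arbitrary inputs, operator requests and faults, the following hold at every time.*

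(i) *The record is $(2c+\varepsilon)$-consistent.*

(ii) *A subsystem is rejected only at a faulty transition, and there have been at most $64\kappa k$ convictions. In particular, the algorithm unplugs nothing if $k=0$.*

(iii) *Every subsystem quarantined so far is within distance $R+18\kappa_c\log(192\kappa k)$ of one that has had a faulty transition.*

(iv) *Each sample needs $O(\kappa^2\log(n\kappa\Gamma))$ rounds of communication between parents and children, with $O(nW)$ numbers per message.*

*Proof.* See Appendix A. ∎

**Remark 2.** A diagnoser uses its own model, the sets $\mathbb Y_j$ of its parents and the common constants above. Plugging operations require no retuning as long as these constants remain valid.

## 4 Fault Detectability Analysis

Theorem 1 characterizes detectability up to the margin $2c+\varepsilon$. Consider the record that would be produced without any intervention. By (i), Algorithm 1 intervenes no later than the first time at which this record ceases to be $(2c+\varepsilon)$-consistent. Conversely, while the record is $0$-consistent, no scheme free of false alarms can raise an alarm from it, even a centralized one.

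As an illustration, take the scalar system $x(t)=x(t-1)+u(t-1)+\phi$ with $\bar w=0$ and a constant fault $\phi$. The threshold filter of [1] is driven by a term of at least $2\bar\varrho$. It therefore never reveals $\phi=\bar\varrho$ if the measurement errors happen to be zero.

An explanation, on the other hand, stays within $2\bar\varrho$ of the true state, so $\varepsilon$-consistency forces $t(\phi-\varepsilon)\le4\bar\varrho$. Algorithm 1 thus reacts to every $\phi>\varepsilon$ by the first integer time exceeding $4\bar\varrho/(\phi-\varepsilon)$.

## 5 Reconfiguration strategy

### 5.1 Constraint satisfaction under faults

A *controller* maps the record at time $t$ to inputs $u_i(t)$, $i\in S(t)$. It may be centralized or distributed and may have memory. It may also be undefined on some records, as happens when an MPC problem is infeasible.

**Definition 3.** A controller is *$\mu$-safe* for sets $\mathbb X_i,\mathbb U_i$ if, in every closed-loop $\mu$-run and for every sequence of sets $S(t)$, it is defined at all times and $x_i(t)\in\mathbb X_i$, $u_i(t)\in\mathbb U_i$ for $i\in S(t)$.

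This is a specification of robust PnP control, and it does not mention faults.

**Theorem 2 (Separation).** *Let Assumption 1 hold and let a $(2c+\varepsilon)$-safe controller be used with Algorithm 1. Under arbitrary faults, at every time $t$:*

(i) *the controller is defined and $u_i(t)\in\mathbb U_i$ for all $i\in S(t)$;*

(ii) *if $i\in S(t)$ and its sensor is sound, then $x_i(t)$ is within $2\bar\varrho_i$ of a point of $\mathbb X_i$, even if its dynamics are faulty;*

(iii) *if transition $(i,t)$ is healthy, then $x_i(t)$ is within $\Phi+2c$ of a point of $\mathbb X_i$, even if $i$ is unplugged at time $t$.*

*Proof.* Suppose inductively that the controller was defined before time $t$. Theorem 1 gives an explanation $\xi$ of the record with $\mu=2c+\varepsilon$. The past inputs were computed from initial segments of this same record, so $\xi$ is a closed-loop $\mu$-run. This proves (i) and shows that $\xi_i(t)\in\mathbb X_i$. Both $x_i(t)$ and $\xi_i(t)$ are within $\bar\varrho_i$ of $y_i(t)$ when the sensor is sound, which proves (ii).

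For (iii), take an explanation $\xi$ at time $t-1$. Extend it by one step, unplugging nothing, with $\xi_j(t)=f_{j,t}(\xi(t-1))+w_j(t)$. This is again a closed-loop $\mu$-run, so $\xi_i(t)\in\mathbb X_i$. For a healthy transition,

$$|x_i(t)-\xi_i(t)|=|f_{i,t}(x(t-1))-f_{i,t}(\xi(t-1))|\le\Phi+2c$$

by Assumption 1(II) and (III). ∎

Designing the controller for state constraints tightened by $\Phi+2c$ therefore protects healthy subsystems exactly. Any other guarantee on the inputs and measurements of all closed-loop $\mu$-runs, such as an ultimate bound, is inherited in the same way.

**Remark 3.** Consistency is necessary for a supervisor that must work with every $\mu$-safe controller. Such a controller remains $\mu$-safe if it is declared undefined on all records that are not $\mu$-consistent.

### 5.2 Subsystem unplugging and plugging-in

A subsystem may be reconnected as soon as it is no longer quarantined, from a state in $\mathbb X_i^0$. Let $V$ be the largest number of subsystems in a ball of radius $R$. By Theorem 1(ii), at most

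$$64\kappa V\,k$$

quarantines of individual subsystems are imposed, each lasting $W$ samples. If the maximum degree is $d\ge2$, then $V\le d^{R+1}$. The factor multiplying $k$ is then $\kappa\,d^{O(\kappa_c\log\kappa)}$, independently of $M$ and of the elapsed time.

**Remark 4.** Screening alone gives $(2c+\Phi)$-consistency without quarantines. The rest of the algorithm reduces $\Phi$ to $\varepsilon$. This matters, for example, for an Euler discretization with a small period $h$ and bounded inputs. The disturbance that can be rejected per step is then of order $h$, while $\Phi\ge2\bar\varrho$. Since $\Phi_c$ is also of order $h$, choosing $\varepsilon$ of order $h$ gives $\kappa_c=O(1)$ and $R=O(\log(1/h))$.

## 6 Examples

The following two families show which costs in Theorems 1 and 2 are unavoidable. All subsystems are scalar and have no inputs, with $\bar w_i=0$ and $\bar\varrho_i=1$. The operator requests all of them from time $0$, and an unplugged parent contributes zero.

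A *supervisor* is now any deterministic rule that chooses $S(t)$ from the model and all available data. It is *admissible* if it unplugs nothing in fault-free runs.

### 6.1 A tree of repeaters

Fix $d\ge3$. Take a rooted tree of depth $\ell$ in which every non-leaf has $d-1$ children. Attach to each leaf its own path of four *amplifiers*. Let $\mathbb X_i^0=\{0\}$. The nominal dynamics are $x^+=0$ at the root, $x^+=p(x_{\rm parent})$ at the other tree nodes, and $x^+=2x_{\rm parent}$ at the amplifiers. We consider two cases.

- **Linear case.** Let $p(s)=s$, $\mu=\varepsilon\le1/2$ and $\ell=\lfloor1/\varepsilon\rfloor-1$. Here $c=0$.
- **Nonlinear case.** Let $p(s)=s^2/2$ for $|s|\le2$ and $p(s)=2|s|-2$ otherwise. Let $\mu=1/2$ and let $\ell$ be arbitrary. On an interval of length at most $2$, a chord of $p$ has slope in $[-2,2]$ and lies between $p$ and $p+1/2$. Hence Assumption 1 holds with $c=1/4$, and $\mu=2c$.

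In both cases $\Phi=6$ and $\Phi_c=4$. In every $\mu$-run, induction on the depth gives $|x_i|\le1$ on the tree. The four amplifiers are then bounded by $2.5$, $5.5$, $11.5$ and $23.5$.

By the proof of Theorem 2(iii), any supervisor that keeps the record $\mu$-consistent ensures that

$$
|x_i(t)|\le30\quad\text{after every healthy transition }(i,t). \tag{7}
$$

The next theorem assumes only this weaker property.

**Theorem 3.** *For every admissible supervisor that ensures (7), there is a run with a single faulty transition in which it unplugs*

(i) *at least $(d-1)^{\lfloor\kappa_c/4\rfloor-1}$ healthy subsystems in the linear case;*

(ii) *at least $M/6$ healthy subsystems in the nonlinear case.*

*Proof.* Let $\phi(1)=2$ at the root. Since $p(2)=2$, every tree node of depth $j$ has state $2$ at time $j+1$, unless something has been unplugged. Let the measurement error be $-1$ on this front and $0$ elsewhere.

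Up to time $\ell+1$, the same measurements arise from the fault-free run $x\equiv0$ with error $+1$ on the front. An admissible supervisor therefore unplugs nothing up to that time.

Each path then amplifies the pulse to $4,8,16,32$ unless one of its amplifiers is unplugged. By (7), this must happen in each of the $(d-1)^\ell$ paths. Now $\kappa_c=4/\varepsilon$ gives (i), and $M\le6(d-1)^\ell$ gives (ii). ∎

Thus the margin $2c$ is a sharp threshold. Above it, the loss per failure is bounded independently of $M$ on graphs of bounded degree. At it, one fault can cost a fixed fraction of the network.

### 6.2 A flow network with leaks

**Theorem 4.** *Let $0<\varepsilon\le1/4$, $\kappa=8/\varepsilon$, $\kappa_c=6/\varepsilon$ and $K\ge\kappa^3$, and put*

$$D=\lfloor\kappa_c/24\rfloor\,\log_2\big(K/(3\kappa)\big).$$

*There is a linear network with maximum degree $3$, $M\le K$, $\Phi=8$ and $\Phi_c=6$ on which every admissible supervisor that keeps the record $\varepsilon$-consistent*

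(i) *unplugs, in some run with at most $K$ faulty transitions, a subsystem at distance at least $D$ from all the faulty subsystems;*

(ii) *needs at least $D$ rounds in some sample, if each subsystem decides on its own unplugging through exchanges between parents and children.*

*Proof.* Put $\ell=\lfloor1/(4\varepsilon)\rfloor$ and let $h\ge1$ be the largest integer with $12\ell\,4^h\le K$. Then $2^{2h-1}>K/(96\ell)\ge K/(3\kappa)$, so $\ell(2h-1)\ge D$.

Erdős and Sachs [13] proved that, for every $g\ge3$, there is a $3$-regular graph of girth at least $g$ with at most $4\sum_{j=1}^{g-2}2^j$ vertices. Take such a graph $H$ with $g=2h+1$. It has fewer than $4^{h+1}$ vertices. Replace each edge by a path of $\ell$ edges, orient the edges arbitrarily, and call the result $H'$.

Introduce a subsystem for each edge $e$ and each vertex $v$ of $H'$, with

$$
x_e^+=0,\qquad x_v^+=\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}x_e,\qquad\mathbb X_e^0=[-1,1],\qquad\mathbb X_v^0=\{0\}.
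$$

Then $M\le3\ell\,4^{h+1}\le K$.

Consider the data $y(0)=0$, $y_e(1)=0$ and $y_v(1)=1+2\varepsilon$. Nothing is unplugged at time $0$, by admissibility. If nothing were unplugged at time $1$, an explanation would have $\xi_v(1)\ge2\varepsilon$ for all $v$. But the net inflows sum to zero, so (2) bounds the average of the $\xi_v(1)$ by $\varepsilon$. Hence some subsystem $i$ is unplugged at time $1$. Choose a vertex $o$ of $H$ with $\operatorname{dist}(i,o)\le\ell$.

Measure depth in $H'$ from $o$. By the girth condition, the edges having an endpoint of depth less than $\ell h$ form a tree. On this tree, send a flow $\beta_j$ towards $o$ along each edge between depths $j$ and $j+1$, where $\beta_0=2\varepsilon/3$ and

$$
\beta_j=\begin{cases}(\beta_{j-1}+2\varepsilon)/2&\text{if }\ell\text{ divides }j,\\ \beta_{j-1}+2\varepsilon&\text{otherwise.}\end{cases}
$$

Put zero flow on all other edges. By induction, $\beta_j\le2\varepsilon\ell$ when $\ell$ divides $j$, and $\beta_j\le4\varepsilon\ell\le1$ for all $j$. This flow is therefore an initial state compatible with $y(0)=0$. Its net inflow is $2\varepsilon$ at every vertex of depth less than $\ell h$. The remaining vertices are at distance at least $2\ell h-\ell\ge D$ from $i$ in the graph of subsystems.

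Adding faults at those remaining vertices, so that $x_v(1)=2\varepsilon$ everywhere, reproduces the data. This proves (i).

Without these faults we obtain a fault-free run whose measurements differ from the data only at time $1$, and only at distance at least $D$ from $i$. With fewer than $D$ rounds, $i$ would be unplugged in that run too. This proves (ii). ∎

The flow is a finite version of the constructions of Block and Weinberger [14]. The use of large girth for locality bounds goes back to Linial [15].

When $\kappa_c$ is comparable to $\kappa$ and up to $K\ge\kappa^3$ failures are allowed, Theorems 1(iii) and 4(i) match. The optimal worst-case radius of the affected region is $\Theta(\kappa\log K)$.

## 7 Concluding Remarks

Under Assumption 1, tolerance to unplugging with a disturbance margin above $2c$ implies tolerance to arbitrary faults, for every controller. One distributed supervisor achieves this, and on graphs of bounded degree its cost per failure does not grow with the network.

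Our constants are large and have not been optimized, and Theorem 3 shows that an exponential dependence on $\kappa_c$ cannot be removed in general. Two quantitative gaps remain. For a single failure, the radius is determined only up to a factor $\log\kappa$. The bound on the number of rounds is quadratic in $\kappa$, while the lower bound is linear. Faults of the diagnosers themselves are not covered.

## Appendix A. Proof of Theorem 1

**Step 1: consistency.** Call a test *recorded* if its transition $(i,\tau)$ has $i\in S(\tau-1)\cap S(\tau)$. We prove by induction on $t$ that there are points $\xi_b\in\mathbb Y_b$, one for each site of the record, such that every recorded test of time $\tau\le t$ satisfies

$$
v_\alpha(\xi)\le\frac{3\varepsilon}4+\frac{\varepsilon}{4W}\min\{t-\tau,W\}. \tag{8}
$$

This gives $v_\alpha(\xi)\le\varepsilon$, and Assumption 1(II) then gives (2) with $\mu=2c+\varepsilon$. The points $\xi_b$ are used only in the proof and are not computed by the diagnosers.

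At $t=0$ there are no tests. Let $\xi^{\rm old}$ satisfy (8) at time $t-1$. Let $\zeta$ be the average of Proposition 1 at time $t$, with $\zeta_b\in\mathbb Y_b$ arbitrary at sites that occur in no stored test.

Call a recorded test of transition $(i,\tau)$ *near* if $t-\tau<W$ and $\operatorname{dist}(i,S(t))\le R$. We claim that

$$
v_\alpha(\zeta)\le\varepsilon/2\qquad\text{for every near test}. \tag{9}
$$

Indeed, $i$ was not convicted at any of the times $\tau,\dots,t$, since otherwise its whole ball of radius $R$ would be quarantined at time $t$. Every member of $B(t)$ is convicted at time $t$, so $i\notin B(t)$. The test passed the screening, so it is either nonpositive everywhere or still stored. Proposition 1 now gives (9).

We interpolate between $\zeta$, which explains the recent data around the plugged subsystems, and $\xi^{\rm old}$, which explains the whole past. Put $\delta=1/W$. For a site $b=(j,\tau)$ define

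$$
z_b=\min\{\theta_0^{\,t-\tau},\ \theta^{\operatorname{dist}(j,S(t))}\},\qquad\omega_b=\min\{1,\max\{0,\,2z_b-\delta\}\},
$$

$$
\xi_b=(1-\omega_b)\,\xi_b^{\rm old}+\omega_b\,\zeta_b .
$$

Sites of the record of time $t$ have $\omega_b=1$, so $\xi^{\rm old}_b$ is not needed there. By convexity, $\xi_b\in\mathbb Y_b$. There are three kinds of recorded tests.

*Tests of time $t$.* These are near. Each of their sites has $z_b\ge\theta\ge8/9$, hence $\omega_b=1$. So (8) follows from (9).

*Tests that are not near.* Each of their sites has age at least $W$ or is at distance at least $R$ from $S(t)$. By (3), $\omega_b=0$. The value of the test is unchanged and (8) persists.

*Near tests of time $\tau<t$.* Let $a=(i,\tau)$ be the site of the transition. For the site $b=(i,\tau-1)$, the ratio $z_b/z_a$ lies in $[\theta_0,1]$. For the sites of the parents it lies in $[\theta,1/\theta]$.

The number $\omega_b+\delta$ is obtained by clipping $2z_b$ to the interval $[\delta,1+\delta]$, so the ratios $(\omega_b+\delta)/(\omega_a+\delta)$ obey the same bounds. With (4),

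$$
\sum_b|\omega_b-\omega_a|\,o_{\alpha b}\le(\omega_a+\delta)\Big(\frac{\Phi}{8\kappa}+\frac{\Phi_c}{8\kappa_c}\Big)\le(\omega_a+\delta)\frac\varepsilon4 .
$$

Since $v_\alpha$ is affine, (9) gives

$$
\begin{aligned}
v_\alpha(\xi)&=(1-\omega_a)v_\alpha(\xi^{\rm old})+\omega_av_\alpha(\zeta)+\sum_b(\omega_b-\omega_a)\big(v_{\alpha b}(\zeta_b)-v_{\alpha b}(\xi_b^{\rm old})\big)\\
&\le(1-\omega_a)v_\alpha(\xi^{\rm old})+\omega_a\frac{3\varepsilon}4+\frac{\varepsilon}{4W}\\
&\le\max\Big\{v_\alpha(\xi^{\rm old}),\frac{3\varepsilon}4\Big\}+\frac\varepsilon{4W}.
\end{aligned}
$$

As $t-\tau<W$, the induction hypothesis yields (8). This proves (i).

**Step 2: the number of convictions.** The tests of a healthy transition are nonpositive at the true states, which lie in the sets $\mathbb Y_b$. Such a transition is therefore never rejected.

During one service period, the counter $s_i$ is below $1$ before each increment, and each increment is below $3$. The total blame received in the period is thus below $4$. Stored tests are erased at conviction, so $i\in F(\tau)$ implies that the service period of $i$ containing $\tau$ has had a faulty transition. Summing (6) over time gives

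$$
\sum_{\tau\le t}\sum_i\sigma_i(\tau)\le16\kappa\sum_{\tau\le t}\sum_{i\in F(\tau)}\sigma_i(\tau)\le64\kappa k. \tag{10}
$$

Each conviction uses up at least one unit of blame. This proves (ii).

**Step 3: the location of quarantines.** Let $j\in B(\tau)$. Apply (5) at time $\tau$ with $B=\{j\}$, using $|F(\tau)|\le k$ and $Q_i<3$. We get

$$1\le Q_j\le24\kappa k\,\theta^{\operatorname{dist}(j,F(\tau))}+\tfrac14 ,$$

so $\operatorname{dist}(j,F(\tau))\le9\kappa_c\log(32\kappa k)$.

By (6) and (10), the set $B(\tau)$ is nonempty at no more than $64\kappa k$ times $\tau\le t$. A convicted subsystem $i$ has received total blame at least $1$, and $\sigma_i(\tau)\le3\theta^{\operatorname{dist}(i,B(\tau))}$. Hence $\operatorname{dist}(i,B(\tau))\le9\kappa_c\log(192\kappa k)$ for some $\tau$. A quarantined subsystem is within distance $R$ of a convicted one, and the triangle inequality proves (iii).

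**Step 4: communication.** Step (I) needs one round to transmit the sets $\mathbb Y_j$. Each iteration of Step (II) needs two rounds: children send their contributions to the linear objectives, and parents return the minimizers. Each message concerns at most $W$ sites. The distances in Step (III) need $L$ rounds and the quarantine in Step (IV) needs $R$ rounds. The total is

$$2T+L+R+1=O\big(\kappa^2\log(n\kappa\Gamma)\big),$$

which proves (iv). ∎
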